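# Expert-Observable and Expert-Unobservable Confounding Multiply: The Minimax Imitation Gap under Moving-Average Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Shao, Kleine Buening and Kwiatkowska (2025) bound the imitation gap under two kinds of hidden confounder by a sum of two terms, one for each kind. We show that the two costs multiply. We consider scalar actions, a finite realisable policy class with ill-posedness at most $\nu$, where $\nu\ge4$, and bounded, TV-stable moving-average noise that reaches the state only through the action. Let $\gamma\le1/2$ bound the total weight of the noise's lag coefficients, and let $\delta$ measure the expert's private information. For horizon $T$ and sufficiently many demonstrations, the minimax gap over arbitrary state spaces is of order
$$\min\{T,\;T^2\delta+T^2\gamma\min(1,\nu\sqrt\delta)\}.$$
The product term vanishes when either confounder is removed, and no sample size removes it when both are present. The lower bound holds for every learner, even with an optimal expert, known dynamics and reward, and two candidate policies. A least-squares method without a roll-out model attains it.

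## 1 Introduction

In Imitation Learning (IL), demonstrations can mislead a learner in two ways. The expert may act on information $u^o_t$ that was never recorded. The actions may also carry temporally correlated noise $u^\varepsilon_t$ that the expert did not see.

Shao et al. (2025a) treat both at once. They estimate the expert's mean action given the history by solving a Conditional Moment Restriction (CMR), with older history as the instrument. Their Theorem 4.5 bounds the imitation gap by $O(T^2(\nu\varepsilon+\delta))$. Here $\varepsilon$ is the CMR error, $\nu$ is the ill-posedness, and $\delta$ measures what the history fails to reveal about $u^o_t$. They also argue that $\varepsilon$ decays as $N^{-1/2}$ in the number of demonstrations $N$, provided that a roll-out model can be estimated well enough. This suggests that, with enough data, the noise costs nothing and the private information costs $T^2\delta$.

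We ask how small $\varepsilon$ and the gap can actually be made. We find that private information makes the noise harder to remove. The way an expert uses that information can supply an instrument that is strong in the population and invisible in the sample.

Under the assumptions of Section 3, our contributions are as follows.

- We determine the minimax imitation gap in $T,\nu,\gamma,\delta,N$ and the class size $K$, once $N$ exceeds an explicit threshold (Theorem 4.3). The bounds match up to universal constants and an additive $k\log(2N)$ next to $\log K$, where $k$ is the noise horizon.
- We separate the joint problem from its two parts. At $\delta=T^{-2}$, either confounder alone allows a gap of $O(1)$, while both together force $\Omega(T)$ at every sample size (Corollary 4.4).
- We attain the upper bound with a prediction-error estimator that uses neither the dynamics nor a roll-out model (Theorem 4.2).
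- For $\gamma=1/2$, we determine the value of an approximate model of the demonstrations. Its error enters at first order, and it is minimax optimal either to rely on the model alone or to ignore it (Theorem 4.5).

These are worst-case statements, and the hard instances grow with $N$.

### 1.1 Related Works

**Causal Imitation Learning.** Swamy et al. (2022a) introduced past states as instruments against correlated noise, and Swamy et al. (2022b) studied experts with a hidden context. The framework of Shao et al. (2025a), also presented in Shao (2026), combines the two and is the closest work to ours. Later papers study instrument validity (Zeng et al., 2025), measurement error (Bo and Ghassami, 2026) and scalable methods for a known causal graph (Tagor et al., 2026). Ruan et al. (2024) prove impossibility results that stem from non-identifiability, whereas our instances are identified. We know of no earlier minimax lower bound for the combined framework.

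**Lower Bounds for Imitation Learning.** Quadratic compounding goes back to Ross and Bagnell (2010) and Rajaraman et al. (2020), and our $T^2\delta$ term uses the same absorbing-failure idea. Without confounding, Foster et al. (2024) obtain a gap of order $T\sqrt{\log K/N}$. In our setting the statistical term also needs a factor $T^2$. Simchowitz et al. (2025) and Sriraman et al. (2026) prove exponential lower bounds in different models, namely deterministic continuous control and corrupted expert feedback.

**IV Regression and System Identification.** Chen and Reiss (2011) give minimax rates for Instrumental Variable (IV) regression under smoothness. Dikkala et al. (2020) bound the CMR error given a suitable class of test functions.

Several of our tools are borrowed. Hiding a signal in a large table of random signs is classical in testing (e.g. Paninski, 2008), and Foster et al. (2022) use a related device in offline reinforcement learning. Canay et al. (2013) show that unidentified IV models can be approximated by identified ones. Our estimator is the prediction-error method of system identification (Ljung, 1999). What is new is that, under moving-average noise, an instrument can be hidden only through the expert's private information, and only up to strength $\gamma\sqrt\delta$.

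## 2 Preliminaries: CMRs and Filters

Write $h_t=(s_1,a_1,\dots,a_{t-1},s_t)$ for the history, which is empty for $t\le0$. For a sequence $f=(f_1,\dots,f_T)$ of random variables on an expert trajectory, let
$$\|f\|^2=\frac1T\sum_{t=1}^T\mathbb E f_t^2 .$$
We identify a policy $\pi$ with the sequence $\pi(h_t)$. Its *CMR error* is
$$\operatorname{err}(\pi)=\big\|\,\mathbb E[a_t-\pi(h_t)\mid h_{t-k}]\,\big\|.$$
Learnt policies are evaluated on a fresh trajectory.

Let $L$ be the lag operator, $(Lf)_t=f_{t-1}$, with all sequences zero for $t\le0$. For $0\le\gamma\le1/2$, let $\Theta_\gamma$ be the set of filters $\theta=1+\sum_{j=1}^{k-1}\theta_jL^j$ with $\sum_j|\theta_j|\le\gamma$. The Neumann series gives
$$\|\theta-1\|_{\rm op}\le\gamma,\qquad \|\theta^{-1}\|_{\rm op}\le2,\qquad \|\theta^{-1}-1\|_{\rm op}\le2\gamma. \tag{1}$$
These bounds hold on every $\ell_p$ space, and hence for $\|\cdot\|$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants.

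## 3 A Minimax Framework for Causal Imitation Learning

**MDPs with Hidden Confounders.** Actions are real numbers, and states include the time index. An episode starts from $(s_1,u^o_1)\sim\mu_0$ and evolves by $(s_{t+1},u^o_{t+1})\sim\mathcal P(\cdot\mid s_t,u^o_t,a_t)$. Rewards $r(s_t,a_t,u^o_t)$ lie in $[0,1]$, and $J$ denotes their expected sum.

An agent issues a *command* $b_t$, and the executed action is $a_t=b_t+u^\varepsilon_t$. The same noise law acts on the expert and on the imitator. The expert commands $\pi_E(s_t,u^o_t)\in[-2,2]$. A demonstration records only states and executed actions.

**Assumption 3.1 (Moving-Average Noise).** We have $u^\varepsilon=\theta w$ for some $\theta\in\Theta_\gamma$. The innovations $w_1,\dots,w_T$ are i.i.d., centred, bounded by $1$, and independent of the environment's other randomness. They are $1$-TV stable: $\mathrm{TV}(w_1,w_1+x)\le|x|$ for all $x$.

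Such noise is additive, is TV stable and has horizon $k$, as Shao et al. (2025a) require. When $\gamma=0$ it is independent over time and causes no confounding.

The learning target and the expert's private deviation from it are
$$\pi_h(h_t)=\mathbb E[\pi_E(s_t,u^o_t)\mid h_t],\qquad \xi_t=\pi_E(s_t,u^o_t)-\pi_h(h_t).$$

**Assumption 3.2 (Private Information).** $\frac1T\sum_t\mathbb E|\xi_t|\le\delta$, where $0\le\delta\le1$.

Our hard instances also satisfy $\mathbb P(u^o_t\ne\mathbb E[u^o_t\mid h_t])\le\delta$ for every $t$. This implies the total variation condition of Shao et al. (2025a) with the same $\delta$.

**Assumption 3.3 (Realisability and Ill-Posedness).** The class $\Pi$ consists of at most $K$ deterministic history-dependent policies with values in $[-2,2]$. It contains $\pi_h$, and $\|\pi-\pi_h\|\le\nu\operatorname{err}(\pi)$ for all $\pi\in\Pi$.

Note that $\operatorname{err}(\pi)=\|\mathbb E[\pi_h-\pi\mid h_{t-k}]\|$. Shao et al. (2025a) define ill-posedness with $\pi_E$ in place of $\pi_h$. The two definitions agree when $\delta=0$. When $\pi_E\neq\pi_h\in\Pi$, theirs is infinite because $\operatorname{err}(\pi_h)=0$, so we measure distance to $\pi_h$.

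**The Minimax Gap.** A learner receives $N$ independent demonstrations. It is also given $\Pi,\mu_0,\mathcal P,r$, the law of $w_1$ and the parameters $k,\gamma,\delta,\nu$. It is not given $\theta$ or $\pi_E$, and it cannot interact with the noisy environment during training. It may output any randomised policy that depends on the history and on its own past commands. Define
$$\mathfrak M_N=\inf_{\text{learners}}\ \sup_{\text{instances}}\ \mathbb E\big[J(\pi_E)-J(\hat\pi)\big],$$
where the supremum is over all instances satisfying Assumptions 3.1–3.3.

## 4 The Joint Cost of the Two Confounders

Suppose first that the expert has no private information. Then $\theta^{-1}(a-\pi_h)=w$, so the right policy and filter turn the recorded actions into unpredictable residuals. We can search for that pair directly. With private information, the residual becomes
$$\theta^{-1}(a-\pi_h)=w+\xi+(\theta^{-1}-1)\xi. \tag{2}$$
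The first two terms are still unpredictable from the history. The third has size $O(\gamma\sqrt\delta)$ and needs both confounders to be non-zero. We will see that it limits every method.

### 4.1 An Algorithm without Roll-Outs

For a policy $\pi$ and a filter $\vartheta$, define the predictor $m^{\pi,\vartheta}=a-\vartheta^{-1}(a-\pi)$. The current action cancels, so $m_t^{\pi,\vartheta}$ is a function of $h_t$.

> **Algorithm 1: Prediction-Error Imitation Learning**
>
> 1. Take an $N^{-1/2}$-net $\Theta'\subseteq\Theta_\gamma$ in the $\ell_1$ norm of the coefficients, of size at most $(1+\sqrt N)^{k-1}$.
> 2. Choose $(\hat\pi,\hat\theta)\in\Pi\times\Theta'$ to minimise the sum of $(a_t-m^{\pi,\vartheta}_t)^2$ over all steps of all demonstrations.
> 3. Return $\hat\pi$ and discard $\hat\theta$.

### 4.2 Theoretical Analysis

Throughout, $d=\log K+k\log(2N)$. Proofs are in Appendix A. We first confirm that the additive bound holds in our model.

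**Proposition 4.1.** Under Assumptions 3.1–3.3, every $\pi\in\Pi$ satisfies
$$J(\pi_E)-J(\pi)\le2T^2\big(\delta+\|\pi-\pi_h\|\big)\le2T^2\big(\delta+\nu\operatorname{err}(\pi)\big).$$

**Theorem 4.2 (Upper Bound).** Let $\varepsilon_N=\gamma\sqrt\delta+\sqrt{d/N}$. Under Assumptions 3.1–3.3, Algorithm 1 satisfies $\mathbb E\operatorname{err}(\hat\pi)\lesssim\varepsilon_N$ and
$$\mathbb E[J(\pi_E)-J(\hat\pi)]\lesssim T^2\big(\delta+\min\{\nu\varepsilon_N,\ \gamma+\varepsilon_N\}\big).$$

The term $\gamma\sqrt\delta$ looks like a bias that a better CMR solver would remove. Our main result is that none does.

**Theorem 4.3 (Minimax Imitation Gap).** Let $k\ge2$, $T\ge2k$, $K\ge2$, $\nu\ge4$ and $0<\gamma\le1/2$. Put
$$R(x)=\min\Big\{T,\ \ T^2\delta+T^2\min\big(\gamma,\ \nu\gamma\sqrt\delta+\nu\sqrt{x/N}\big)\Big\}.$$

(a) For every $N\ge1$, $\mathfrak M_N\gtrsim R(\log K)$. If $N\ge d/\gamma^2$, then $\mathfrak M_N\lesssim R(d)$.

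(b) If $N\ge\log K$, every learner with output in $\Pi$ has $\mathbb E\operatorname{err}(\hat\pi)\gtrsim\gamma\sqrt\delta+\sqrt{\log K/N}$ on some instance.

The lower bounds use optimal experts, uniform innovations and at most one lag coefficient.

**Corollary 4.4 (Separation).** Let $k=K=2$, $\nu=4$ and $T\ge4$.

- With confounding noise only ($\gamma=1/2$, $\delta=0$), $\mathfrak M_N\to0$ as $N\to\infty$.
- With private information only ($\gamma=0$, $\delta=T^{-2}$), $\limsup_N\mathfrak M_N\le2$.
- With both ($\gamma=1/2$, $\delta=T^{-2}$), $\mathfrak M_N\gtrsim T$ for every $N$.

The algorithm of Shao et al. (2025a) relies on a generative model of the demonstrations. To measure what such a model is worth, we give the learner one for free. Let $P$ be the law of a demonstration, and let $H(P,Q)=\|\sqrt{dP}-\sqrt{dQ}\|_2$ be the Hellinger distance.

**Theorem 4.5 (The Value of a Model).** In the setting of Theorem 4.3, let $\gamma=1/2$. Suppose the learner is also given $\zeta$ and a law $\hat P$, about which it knows only that $H(\hat P,P)\le\zeta$. Put
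$$R_\zeta(x)=\min\Big\{T,\ \ T^2\delta+T^2\nu\min\big(\zeta,\ \sqrt\delta+\sqrt{x/N}\big)\Big\}.$$
For every $N$, the minimax gap is $\gtrsim R_\zeta(\log K)$ and $\lesssim R_\zeta(d)$.

For example, fix $\delta>0$ and let $\zeta=N^{-1/3}$, which is $o(N^{-1/4})$. The term multiplying $T^2\nu$ then decays as $N^{-1/3}$. So bounded ill-posedness and the usual nuisance rate of double machine learning do not give a *uniform* root-$N$ guarantee. This does not conflict with asymptotic statements for a fixed parametric family, such as those of Shao et al. (2025b).

Finally, the floor on the CMR error is not special to uniform innovations.

**Proposition 4.6.** Let $k\ge2$ and $T\ge2k$. Let $w_1$ have any centred $1$-TV-stable law, possibly unbounded, such as the standard Gaussian. Suppose the learner knows that $u^\varepsilon_t=w_t+\gamma w_{t-1}$ but is not given $\mathcal P$. For every $N$, every learner with output in $\Pi$ has $\mathbb E\operatorname{err}(\hat\pi)\gtrsim\gamma\sqrt\delta$ on some instance satisfying Assumptions 3.2 and 3.3 with $K=2$ and $\nu=4$.

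## 5 The Hard Instances

The construction has two kinds of episode. In *ordinary* episodes the imitator needs to know the noise coefficient, and the expert's behaviour conceals it exactly. In *rare* episodes the expert uses private information. These episodes make the problem well posed without revealing the coefficient in a sample of size $N$.

### 5.1 A Regulation Task

Fix $0<p\le1/2$, $0<\eta\le\gamma/4$ and an integer $S\ge1$. An unknown sign $\sigma\in\{\pm1\}$ determines the noise:
$$u^\varepsilon_t=w_t+\theta_\sigma w_{t-1},\qquad \theta_\sigma=\bar\theta+\sigma\eta,\qquad\bar\theta=\gamma/2,\qquad w_t\sim\mathrm{Unif}[-\tfrac12,\tfrac12].$$
Thus $\gamma/4\le\theta_\sigma\le3\gamma/4$.

Each episode has a label $\ell$. It is $0$ (ordinary) with probability $1-p$, and otherwise uniform on $\{1,\dots,S\}$ (rare). The state is $s_t=(t,\ell,z_{t-1},X_t,F_t)$, with $z_0=X_1=F_1=0$.

- The register follows $z_t=a_t-\bar\theta z_{t-1}$.
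- If $\ell=0$ and $|z_t|>1/2$, the failure flag $F$ equals $1$ from time $t+1$ onwards. The reward is $1-F_t$.
- The display $X_t$ and the hidden variable $u^o_t$ are zero in ordinary episodes.

All our experts issue commands of the form
$$b_t=\bar\theta z_{t-1}-\theta_\sigma(z_{t-1}-c_{t-1})+c_t, \tag{3}$$
for offsets $c_t$ with $c_0=0$. Substituting gives $z_t=w_t+c_t+\theta_\sigma(w_{t-1}+c_{t-1}-z_{t-1})$. By induction,
$$z_t=w_t+c_t,\qquad a_t=z_t+\bar\theta z_{t-1}. \tag{4}$$
In ordinary episodes we set $c\equiv0$. The expert then never fails, so $J(\pi_E)=T$. By (4), the law of an ordinary demonstration does not depend on $\sigma$.

### 5.2 Hiding an Instrument in Private Information

In rare episodes, let $u^o_t=(V_t,V'_t)$ be fresh independent signs with $\mathbb EV_t=0$ and $\mathbb EV'_t=1/5$. The environment displays
$$X_{t+1}=V_t\,\mathbf 1\{|z_t|\le1/4\}.$$
These dynamics are known to the learner.

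The expert is indexed by $\sigma$ and a table $Z\in\{\pm1\}^{S\times T}$. Its offset in a rare episode is
$$c_t=\begin{cases}\sigma V_t/4&\text{if }V_t=Z_{\ell,t},\\ 5\sigma V_tV'_t/4&\text{otherwise.}\end{cases}$$
In both cases $\mathbb E[c_t\mid V_t]=\sigma V_t/4$. The table therefore changes how the expert uses its private information without changing its mean action.

Define
$$q(z)=\begin{cases}0&|z|\le1/4,\\ \tfrac14\operatorname{sign}z&1/4<|z|\le3/4,\\ \tfrac54\operatorname{sign}z&|z|>3/4.\end{cases}$$
Since $|w_t|\le1/2$, the offset in a rare episode can almost surely be recovered one step later:
$$c_t=\sigma X_{t+1}/4+q(z_t). \tag{5}$$
Hence (3) reads $\pi_E(s_t,u^o_t)=\pi_\sigma(s_t)+c_t$, where
$$\pi_\sigma(s_t)=\bar\theta z_{t-1}-\theta_\sigma\big(z_{t-1}-\sigma X_t/4-\mathbf 1\{\ell\ne0\}\,q(z_{t-1})\big).$$
We take $\Pi=\{\pi_+,\pi_-\}$, which does not depend on $Z$.

On expert trajectories $|z_t|\le7/4$, $|\pi_\pm|\le5/8$ and $|\pi_E|\le15/8$. Elsewhere we clip these policies to $[-2,2]$.

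A non-zero display $X_{t+1}$ always equals $Z_{\ell,t}$. The label, which is visible from the first step, therefore predicts the display and is a strong instrument. However, the learner cannot exploit this until some rare label occurs twice.

## 6 Discussion

The additive bound is valid in our model, but its two terms are not independent. In the worst case the CMR error is at least of order $\gamma\sqrt\delta$, and ill-posedness then multiplies it. For constant $\gamma$, this product dominates the term $T^2\delta$. Improving on it requires information beyond a class containing $\pi_h$, such as an accurate model of the demonstrations. Knowing the dynamics is not enough.

**Limitations.** The lower bounds carry over to the wider noise model of Shao et al. (2025a). The upper bounds need Assumption 3.1 and transitions that see the noise only through the action. In particular, they do not cover the equally weighted Gaussian averages used in that paper's experiments. The lower bound on the gap uses uniform innovations, and for other laws we bound only the CMR error. We make no claim about the running time of Algorithm 1.

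**Future Works.** It remains to find the optimal power of $T$ for Gaussian innovations, and the rate when the expert's use of private information varies smoothly with the history.

## References

- Bo, S. and Ghassami, A. (2026). Causal imitation learning under measurement error and distribution shift. arXiv:2601.22206.
- Canay, I., Santos, A. and Shaikh, A. (2013). On the testability of identification in some nonparametric models with endogeneity. *Econometrica*.
- Chen, X. and Reiss, M. (2011). On rate optimality for ill-posed inverse problems in econometrics. *Econometric Theory*.
- Dikkala, N., Lewis, G., Mackey, L. and Syrgkanis, V. (2020). Minimax estimation of conditional moment models. *NeurIPS*.
- Foster, D., Block, A. and Misra, D. (2024). Is behavior cloning all you need? Understanding horizon in imitation learning. arXiv:2407.15007.
- Foster, D., Krishnamurthy, A., Simchi-Levi, D. and Xu, Y. (2022). Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*.
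- Ljung, L. (1999). *System Identification: Theory for the User*. Prentice Hall.
- Ozarow, L. and Wyner, A. (1984). Wire-tap channel II. *AT&T Bell Laboratories Technical Journal*.
- Paninski, L. (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*.
- Rajaraman, N., Yang, L., Jiao, J. and Ramchandran, K. (2020). Toward the fundamental limits of imitation learning. *NeurIPS*.
- Ross, S. and Bagnell, J. A. (2010). Efficient reductions for imitation learning. *AISTATS*.
- Ruan, K., Zhang, J., Di, X. and Bareinboim, E. (2024). Causal imitation for Markov decision processes: A partial identification approach. *NeurIPS*.
- Shao, D. (2026). Learning optimal and sample-efficient decision policies with guarantees. arXiv:2602.17978.
- Shao, D., Kleine Buening, T. and Kwiatkowska, M. (2025a). Causal imitation learning under expert-observable and expert-unobservable confounding. arXiv:2502.07656.
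- Shao, D., Soleymani, A., Quinzan, F. and Kwiatkowska, M. (2025b). Double machine learning for conditional moment restrictions: IV regression, proximal causal learning and beyond. arXiv:2506.14950.
- Simchowitz, M., Pfrommer, D. and Jadbabaie, A. (2025). The pitfalls of imitation learning when actions are continuous. arXiv:2503.09722.
- Sriraman, V., Liu, P., Hsu, D. and Block, A. (2026). Behavior cloning is not all you need: The optimality of on-policy distillation for noisy expert feedback. arXiv:2606.30923.
- Swamy, G., Choudhury, S., Bagnell, J. A. and Wu, Z. S. (2022a). Causal imitation learning under temporally correlated noise. *ICML*.
- Swamy, G., Choudhury, S., Bagnell, J. A. and Wu, Z. S. (2022b). Sequence model imitation learning with unobserved contexts. *NeurIPS*.
- Tagor, E., Li, M. and Bareinboim, E. (2026). Scalable causal imitation learning. arXiv:2607.17003.
- Zeng, Y. et al. (2025). Confounded causal imitation learning with instrumental variables. arXiv:2507.17309.

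## Appendix A: Proofs of Main Results

### A.1 Proof of Proposition 4.1

Consider complete trajectories, which include $u^o$. For a deterministic command rule $b$ we have $w=\theta^{-1}(a-b)$. Given the past, $a_t$ is therefore a fresh innovation translated by $(a-\theta^{-1}(a-b))_t$, which is a function of the past.

At a common past, the translations for $\pi_E$ and $\pi$ differ by $(\theta^{-1}(\pi_E-\pi))_t$. All other kernels agree. Couple the two processes maximally at each step. By TV stability and (1), they separate with probability at most
$$\sum_t\mathbb E\big|(\theta^{-1}(\pi_E-\pi))_t\big|\le2\sum_t\mathbb E|\pi_E(s_t,u^o_t)-\pi(h_t)|\le2T(\delta+\|\pi-\pi_h\|),$$
with expectations under the expert. Returns lie in $[0,T]$, which gives the first inequality. The second is Assumption 3.3. ∎

### A.2 Proof of Theorem 4.2

On expert trajectories $|a_t|\le7/2$ and $|a_t-\pi(h_t)|\le11/2$. By (1),
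$$|m^{\pi,\vartheta}_t-\pi(h_t)|\le11\gamma, \tag{6}$$
so all predictors are bounded by $8$. Write $m^*_t=\mathbb E[a_t\mid h_t]$, $m^0=m^{\pi_h,\theta}$ and $\hat m=m^{\hat\pi,\hat\theta}$. Let $\mathcal G$ be the set of candidate predictors, so that $\log|\mathcal G|\le d$.

**Step 1: a standard least-squares bound.** For $m\in\mathcal G$, let
$$Y(m)=\frac1T\sum_t\big[(a_t-m_t)^2-(a_t-m^*_t)^2\big].$$
Then $\mathbb EY=\|m-m^*\|^2$, $|Y|\le2^8$ and $\mathbb EY^2\le2^{10}\,\mathbb EY$. Take $\lambda=2^{-11}$. Since $e^{-y}\le1-y+y^2$ for $|y|\le1$, we get $\mathbb Ee^{-\lambda Y}\le e^{-\lambda\mathbb EY/2}$.

Let $Y_i$ be the value of $Y$ on demonstration $i$. Independence, a sum over $\mathcal G$ and Jensen's inequality give
$$\mathbb E\Big[\tfrac N2\|\hat m-m^*\|^2-\sum_iY_i(\hat m)\Big]\le d/\lambda .$$
As $\hat m$ minimises $\sum_iY_i$,
$$\mathbb E\|\hat m-m^*\|^2\le2\min_{m\in\mathcal G}\|m-m^*\|^2+2^{12}d/N.$$

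**Step 2: approximation.** Since $|\xi_t|\le4$, we have $\|\xi\|\le2\sqrt\delta$. Both $w_t$ and $\xi_t$ have mean zero given $h_t$. So (2) gives
$$m^*_t-m^0_t=\mathbb E\big[((\theta^{-1}-1)\xi)_t\mid h_t\big],\qquad\|m^*-m^0\|\le4\gamma\sqrt\delta.$$
Let $\theta'$ be the net point nearest to $\theta$. The identity $\theta^{-1}-\theta'^{-1}=\theta^{-1}(\theta'-\theta)\theta'^{-1}$ gives $\|m^{\pi_h,\theta'}-m^0\|\le22/\sqrt N$. Together with Step 1,
$$\mathbb E\|\hat m-m^0\|\lesssim\varepsilon_N .$$

**Step 3: the CMR error.** By definition $a-\hat\pi=\hat\theta(a-\hat m)$, and $a-m^0=w+\theta^{-1}\xi$. Hence
$$a-\hat\pi=\hat\theta w+\xi+(\hat\theta-\theta)\theta^{-1}\xi+\hat\theta(m^0-\hat m).$$
The term $(\hat\theta w)_t$ involves only $w_{t-k+1},\dots,w_t$, so it has mean zero given $h_{t-k}$. So does $\xi_t$. Therefore
$$\operatorname{err}(\hat\pi)\le8\gamma\sqrt\delta+\tfrac32\|\hat m-m^0\|,$$
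which proves the first claim.

**Step 4: the gap.** Assumption 3.3 gives $\mathbb E\|\hat\pi-\pi_h\|\lesssim\nu\varepsilon_N$. Separately, (6) gives $\|\hat\pi-\pi_h\|\le22\gamma+\|\hat m-m^0\|$. Proposition 4.1 completes the proof. ∎

### A.3 Two Lemmas on the Regulation Task

The imitator can infer past noise from its own commands, so it could try to adapt during an episode. The first lemma allows for this.

**Lemma A.1.** Let $J_\sigma$ denote value in the task of Section 5.1 under the sign $\sigma$. Every imitator policy $\pi$ satisfies
$$(T-J_+(\pi))+(T-J_-(\pi))\gtrsim\min\{T,T^2\eta\}.$$

*Proof.* Let $n=\lfloor T/2\rfloor$. Consider an ordinary episode and fix the policy's random seed. Then $z_t=u^\varepsilon_t+\phi_t(u^\varepsilon_1,\dots,u^\varepsilon_{t-1})$, for functions $\phi_t$ that do not depend on $\sigma$.

Let $W\subseteq\mathbb R^n$ be the set of noise vectors for which $|z_t|\le1/2$ for all $t\le n$. Integrating over the last coordinate first shows that $W$ has volume $1$.

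Under $\sigma$, the noise vector is uniform on $A_\sigma=(1+\theta_\sigma L)[-\frac12,\frac12]^n$, which also has volume $1$. Thus
$$\mathbb P_+(W)+\mathbb P_-(W)=\operatorname{vol}(W\cap A_+)+\operatorname{vol}(W\cap A_-)\le1+\operatorname{vol}(A_+\cap A_-). \tag{7}$$

Next, $(1+\theta_-L)^{-1}(1+\theta_+L)w=w+\mu$, where
$$\mu_t=2\eta\sum_{j\ge0}(-\theta_-)^jw_{t-1-j},\qquad|\mu_t|\le2\eta\le1.$$
So $\operatorname{vol}(A_+\cap A_-)$ is the probability that $|w_t+\mu_t|\le1/2$ for all $t\le n$.

Given $w_1,\dots,w_{t-1}$, the $t$-th of these constraints fails with probability $|\mu_t|$. Given only $w_1,\dots,w_{t-2}$, the variable $\mu_t$ is $2\eta w_{t-1}$ plus a constant. For $t\ge2$ its conditional mean absolute value is therefore at least $\eta/2$. Using only even $t$, and $T\ge4$,
$$\operatorname{vol}(A_+\cap A_-)\le(1-\eta/2)^{\lfloor T/4\rfloor}\le e^{-\eta T/16}.$$

By (7), the two failure probabilities sum to at least $1-e^{-\eta T/16}$ for every seed. An episode is ordinary with probability at least $1/2$, and a failure by time $n$ costs at least $T/2$. ∎

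**Lemma A.2.** For each $\sigma$, take a prior on instances of Section 5.1 with sign $\sigma$. Suppose all these instances share every input to the learner except the data. Suppose also that the two mixture laws of the data agree on an event of probability at least $1/2$.

(i) Every learner has expected gap $\gtrsim\min\{T,T^2\eta\}$ on some instance.

(ii) Suppose $\Pi=\Pi_+\cup\Pi_-$, and every member of $\Pi_{-\sigma}$ has CMR error at least $e$ on every instance of sign $\sigma$. Then every learner with output in $\Pi$ has expected CMR error at least $e/4$ on some instance.

*Proof.* Bound the worst case below by the average over $\sigma$ and the priors, and restrict to the common event. Losses are non-negative. The average is thus at least one quarter of the smallest possible sum of an output's losses under the two signs. Lemma A.1 bounds this sum in (i), and in (ii) it is at least $e$. ∎

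### A.4 Proof of Theorem 4.3

If $N\ge d/\gamma^2$, then $\gamma+\varepsilon_N\le3\gamma$. The upper bound then follows from Theorem 4.2 and the trivial bound $T$. For the lower bounds we use three families. If $\delta=0$, only the second is needed.

#### Family I: the product term

Use Section 5.2 with $Z$ uniformly random and
$$p=\delta/2,\qquad S\ge N^2p^2,\qquad\eta=\min\{\gamma/4,\ \nu\gamma\sqrt p/192\}.$$

*Realisability and private information.* The signs $V_t,V'_t$ are fresh, so $\mathbb E[c_t\mid h_t]=0$ for every fixed table. Hence $\pi_h=\pi_\sigma$ and $\xi_t=c_t$, with $\mathbb E|\xi_t|=3p/4\le\delta$. In ordinary episodes $u^o_t=\mathbb E[u^o_t\mid h_t]=0$.

*Ill-posedness.* Fix $\sigma$ and $Z$. By (4) and (5), on expert trajectories
$$\Delta_t:=\pi_\sigma(s_t)-\pi_{-\sigma}(s_t)=-2\sigma\eta\,w_{t-1}+\tfrac12\sigma\theta_{-\sigma}X_t .$$
The first term is at most $\eta$ in absolute value and has mean zero given $\ell$.

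In a rare episode and for $t\ge2$, the display $X_t$ is non-zero exactly when $V_{t-1}=Z_{\ell,t-1}$ and $|z_{t-1}|\le1/4$, up to a null event. So it equals $Z_{\ell,t-1}$ with probability $1/4$ and is zero otherwise. This gives
$$\|\Delta\|\le\eta+\theta_{-\sigma}\sqrt p/4.$$

The label is part of $h_{t-k}$ for $t>k$, which covers at least half of the steps. By Jensen's inequality,
$$\operatorname{err}(\pi_{-\sigma})\ge\Big(\frac1T\sum_{t>k}\mathbb E\big[\mathbb E[\Delta_t\mid\ell]^2\big]\Big)^{1/2}\ge\frac{\theta_{-\sigma}\sqrt p}{8\sqrt2}\ge\frac{\gamma\sqrt p}{48}.$$
Consequently,
$$\frac{\|\Delta\|}{\operatorname{err}(\pi_{-\sigma})}\le3+\frac{48\eta}{\gamma\sqrt p}\le3+\frac\nu4\le\nu.$$
The same ratio holds throughout the convex hull of $\Pi$.

*Indistinguishability.* By (4), a rare demonstration is a fixed function of $\ell$ and the pairs $(z_t,X_{t+1})$. After averaging over row $\ell$ of $Z$, these pairs are independent across $t$. Their law is as follows.

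- The offset $c_t$ is uniform on $\{\pm1/4,\pm5/4\}$ and independent of $w_t$. This determines the law of $z_t$.
- If $|z_t|>1/4$, then $X_{t+1}=0$.
- For $|z|\le1/4$ and $x=\pm1$, the joint density at $(z,x)$ is
$$\mathbb P(V_t=Z_{\ell,t}=x)\,\mathbf 1\{|z-\sigma x/4|\le1/2\}=1/4.$$

None of this depends on $\sigma$. Different labels use independent rows of $Z$. The two laws of the data therefore agree on the event that no rare label repeats. This event has probability at least $1-N^2p^2/(2S)\ge1/2$.

Lemma A.2 now gives a gap $\gtrsim\min\{T,\,T^2\min(\gamma,\nu\gamma\sqrt\delta)\}$ and a CMR error $\gtrsim\gamma\sqrt\delta$.

#### Family II: the statistical term

Let $j=\lfloor\log_2K\rfloor-1$ and $S=2j+1$, so that $S\gtrsim\log K$. We need maps $x^+,x^-:\mathbb F_2^j\to\{\pm1\}^S$ with two properties.

1. For all $v,v'$, the vectors $x^+(v)$ and $x^-(v')$ differ in more than $S/32$ coordinates.
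2. For uniform $v$, the restriction of either $x^\pm(v)$ to any set of at most $S/32$ coordinates is uniform.

These are two cosets of a linear code, as in Ozarow and Wyner (1984), and a Gilbert–Varshamov argument supplies them. Draw $G\in\mathbb F_2^{S\times j}$ and $g\in\mathbb F_2^S$ uniformly. Put $x^+(v)=(-1)^{Gv}$ and $x^-(v)=(-1)^{Gv+g}$.

Let $B$ count the vectors of weight at most $S/32$. Property 1 fails with probability at most $2^jB2^{-S}$. Property 2 fails only if $y^\top G=0$ for some non-zero $y$ of weight at most $S/32$, which has probability at most $(B-1)2^{-j}$. If $S<32$, then $B=1$. Otherwise $j\ge16$ and $B\le2^{0.21S}$. In both cases the two probabilities sum to less than $1$, so suitable maps exist.

Use Section 5.1 with $u^o\equiv0$, $X\equiv0$ and
$$p=\min\{1/2,\ S/(64N)\},\qquad\eta=\min\{\gamma/4,\ \nu\sqrt p/16\}.$$
Let $\pi_{\sigma,v}$ be the policy (3) with $c_t=x^\sigma(v)_\ell/2$ for $t\ge1$ in rare episodes. Let $\Pi$ consist of these at most $2^{j+1}\le K$ policies. Clipping to $[-2,2]$ again has no effect on expert trajectories. The expert is $\pi_{\sigma,v}$ with $v$ uniform, so $\xi\equiv0$.

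*Ill-posedness.* Let another policy $\pi_{\sigma',v'}$ have offsets $c'$. On expert trajectories,
$$(\pi_{\sigma,v}-\pi_{\sigma',v'})(s_t)=(\theta_{\sigma'}-\theta_\sigma)w_{t-1}+D_t,\qquad D=(1+\theta_{\sigma'}L)(c-c').$$
Each $D_t$ is a function of $\ell$, and $|D_t|$ is non-decreasing in $t$. So $\operatorname{err}(\pi_{\sigma',v'})\ge\|D\|/\sqrt2$.

If $\sigma'=\sigma$, the ill-posedness ratio is at most $\sqrt2$. If $\sigma'\ne\sigma$, Property 1 gives $\|D\|^2\ge p/32$. The CMR error is then at least $\sqrt p/8$, and the ratio is at most $\sqrt2+8\eta/\sqrt p\le\nu$.

*Indistinguishability.* By (4), a rare demonstration depends on $(\sigma,v)$ only through $x^\sigma(v)_\ell$. By Markov's inequality, with probability at least $1/2$ there are at most $S/32$ rare demonstrations. On that event the two mixture laws agree, by Property 2.

Lemma A.2 gives a gap $\gtrsim\min\{T,\,T^2\min(\gamma,\nu\sqrt{\log K/N})\}$ and a CMR error $\gtrsim\min\{1,\sqrt{\log K/N}\}$.

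#### Family III: the direct cost of private information

Let $u^\varepsilon_t=w_t$ be uniform on $[-\frac12,\frac12]$. Let $u^o_t$ be i.i.d., equal to each of $\pm1/2$ with probability $\delta/2$ and zero otherwise. The state holds the time and a failure flag, which is raised permanently when $|a_t-u^o_t|>1/2$. The reward is $1$ until then and $0$ afterwards.

The expert commands $u^o_t$ and never fails. Here $\pi_h=0$, and we take $\Pi=\{0\}$. Any imitator command $b$ fails with conditional probability $\mathbb E\min(1,|b-u^o_t|)\ge\delta/2$. The gap is therefore at least
$$\tfrac T2\big(1-(1-\delta/2)^{\lfloor T/2\rfloor}\big)\gtrsim\min\{T,T^2\delta\}.$$

#### Combining the families

The largest of the three gap bounds is at least one third of their sum. Since $x\mapsto\min(x,y)$ is subadditive, this proves (a). Families I and II prove (b). ∎

**Remark A.3 (Few Observed Values).** The large label set can be moved from the state into the history. Let $T\ge4k$ and $n_0=\lfloor T/4\rfloor$. In Family I, let the state record only whether the episode is rare, and store an $n_0$-bit label in $u^o$. Show one bit of the label at each of the first $n_0$ steps, with $V_t=V'_t=c_t=0$ during those steps.

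At least half of the steps satisfy $t>n_0+k$, so the estimates above are unchanged, with $S=2^{n_0}$. The product term thus persists for all $N\le2^{n_0/2}/\delta$. Apart from the time, the observed state is now one real number and a constant number of bits.

### A.5 Proof of Corollary 4.4

In the first two cases $\gamma\sqrt\delta=0$, so Theorem 4.2 gives $\mathbb E\operatorname{err}(\hat\pi)\to0$ uniformly over instances. Proposition 4.1 bounds the limiting gap by $2T^2\delta$. In the third case, Theorem 4.3(a) applies with $R(\log2)=T$. ∎

### A.6 Proof of Theorem 4.5

**Lower bound.** In Families I and II, replace $p$ by $\min(p,\zeta^2/2)$ and recompute $\eta$. Let $\hat P$ be the average demonstration law of the family. All members agree on ordinary episodes, so
$$H^2(\hat P,P)\le2\,\mathrm{TV}(\hat P,P)\le2p\le\zeta^2.$$
The input $\hat P$ is common to the family, so Lemma A.2 still applies. In Family III take $\hat P=P$; if $\zeta=0$, only this family is needed. Combine the families as before, noting that $T^2\gamma\ge T$.

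**Upper bound.** Clip the actions under $\hat P$ to $[-7/2,7/2]$, which does not increase $H(\hat P,P)$. For any two laws $P,Q$ with actions in this range, we claim that the CMR errors computed under them satisfy
$$\operatorname{err}_P(\pi)\le2\operatorname{err}_Q(\pi)+24H,\qquad H=H(P,Q). \tag{8}$$

Let $g_t=\mathbb E_P[a_t-\pi(h_t)\mid h_{t-k}]$, in a version bounded by $6$. Put
$$e=\|g\|_P,\qquad\Gamma=\Big(\frac1T\sum_tg_t^2\Big)^{1/2},\qquad\Phi=\frac1T\sum_tg_t\,(a_t-\pi(h_t)).$$
The triangle inequality for $\Gamma\sqrt{dP}$ and $\Gamma\sqrt{dQ}$ gives $\|g\|_Q\le e+6H$. We also have $\mathbb E_P\Phi=e^2$ and $\mathbb E_Q\Phi\le\|g\|_Q\operatorname{err}_Q(\pi)$. Since $|\Phi|\le6\Gamma$, the Cauchy–Schwarz inequality gives
$$|\mathbb E_P\Phi-\mathbb E_Q\Phi|\le6H(\|g\|_P+\|g\|_Q).$$
Hence $e^2\le(e+6H)(\operatorname{err}_Q(\pi)+12H)$. Either $e\le6H$ or $e+6H\le2e$, and (8) follows in both cases.

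Let $\tilde\pi$ minimise $\operatorname{err}_{\hat P}$ over $\Pi$. Applying (8) twice gives $\operatorname{err}_{\hat P}(\pi_h)\le24\zeta$ and then $\operatorname{err}_P(\tilde\pi)\le72\zeta$. Output $\tilde\pi$ if $\zeta\le\sqrt\delta+\sqrt{d/N}$, and run Algorithm 1 otherwise. Proposition 4.1 completes the proof. ∎

### A.7 Proof of Proposition 4.6

TV stability makes the distribution function of $w_1$ Lipschitz, so $w_1$ has a density $f$. Put $g(z)=\min\{f(z-\frac14),f(z+\frac14)\}$. TV stability also gives $\omega:=\int g\ge1/2$.

Keep the labels and the random table of Family I, with $p=\delta/2$, and let $z_t=a_t-\gamma z_{t-1}$. In rare episodes, let $u^o_t=c_t$ be a fresh uniform element of $\{\pm1/4\}$. The next state shows a pair $(X_{t+1},q_{t+1})$. This pair is $(Z_{\ell,t},0)$ with probability
$$\mathbf 1\{4\sigma c_t=Z_{\ell,t}\}\;\frac{g(z_t)}{f(z_t-c_t)},$$
where $0/0=0$, and it is $(0,c_t)$ otherwise. The pair is zero at $t=1$. In ordinary episodes both the pair and $c_t$ are zero.

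In every case $c_t=\sigma X_{t+1}/4+q_{t+1}$. Put $\pi_\sigma(s_t)=\gamma(\sigma X_t/4+q_t)$ and $\pi_E=\pi_\sigma+c_t$. Then $z_t=w_t+c_t$, $\pi_h=\pi_\sigma$ and $\mathbb E|\xi_t|\le\delta$.

We have $\pi_+-\pi_-=\gamma X/2$. In a rare episode, $X_{t+1}$ equals $Z_{\ell,t}$ with probability $\omega/2$ and is zero otherwise. As in Family I,
$$\operatorname{err}(\pi_{-\sigma})\ge\frac{\gamma\omega}4\sqrt{p/2},\qquad\|\pi_+-\pi_-\|\le\frac\gamma2\sqrt{p\omega/2}.$$
The ill-posedness is therefore at most $2/\sqrt\omega\le4$.

After averaging over $Z_{\ell,t}$, the triple $(z_t,X_{t+1},q_{t+1})$ has density $g(z)/4$ at $(z,\pm1,0)$. At $(z,0,c)$ with $c=\pm1/4$, it has density $f(z-c)/2-g(z)/4$. Neither depends on $\sigma$. The laws of the data thus agree unless a rare label repeats, and the argument of Lemma A.2(ii) gives the claim. ∎
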